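\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\setcitestyle{acmnumeric}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vS}{\boldsymbol{S}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vgamma}{\boldsymbol{\gamma}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof That Clearing a Combinatorial Options Market Is coNP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{combinatorial financial option} is a call or a put on a linear combination of assets.
Wang, Pennock, Devanur, Rothschild, Tao, and Wellman (EC 2021) proved that optimally clearing a market of such options is coNP-hard, even if no option involves more than two assets.
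Their proof builds a gadget that forces asset values to be binary, shows that the gadget survives small perturbations, and then applies a second reduction.

This paper proves the same theorem by one direct reduction from Independent Set.
Each vertex becomes one buy order and each edge becomes one sell order, all on calls with unit weights and strike 1 or 2.
The proof needs neither an integrality gadget nor a perturbation estimate.
With different bids, the same construction shows that it is coNP-hard even to decide whether a risk-free match with positive profit exists.
\end{abstract}

\begin{document}
\maketitle

\section{Introduction}
A call option lets its holder buy an asset on a future date at an agreed \emph{strike price}.
A \emph{combinatorial} option does the same for a portfolio.
For example, a call on one share of A and one share of B with strike 2 pays $\max\{S_A+S_B-2,0\}$, where $S_A$ and $S_B$ are the values of the shares at expiration.
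Options on overlapping portfolios partly hedge one another, so an exchange can sometimes fill a group of orders safely although no two of them name the same contract.

Wang et al.~\cite{Wang2021} designed an exchange on this principle.
It chooses a fraction of each order to fill, so as to maximize its profit in the worst case over all asset values.
Their main theorem \cite[Theorem~3]{Wang2021} says that this problem is coNP-hard even when every option is written on at most two assets.

A proof has to control two continuous choices: the asset values, which range over the nonnegative orthant, and the fractions, which the exchange picks.
Wang et al.\ control the first by a reduction from Vertex Cover with four options per vertex, two per edge, and two scales of large weights.
A case analysis shows that the worst-case asset values are binary.
To control the second, they prove a robust version of this reduction \cite[Theorem~5]{Wang2021}.
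They then reduce again, using very large bids and treating three ranges of the worst-case liability separately.

\subsection{A Direct Reduction for Optimal Clearing}
We replace these three stages by a market with one buy order per vertex of a graph and one sell order per edge.
One observation handles each continuous choice.
\emph{First}, when all orders are filled, lowering asset values until the edge options are worthless cannot reduce the net liability of the exchange.
The vertex options that still pay then form an independent set.
\emph{Second}, the asset values given by a single independent set bound the profit of every choice of fractions at once.
The only outside fact used in the proof is that Independent Set is NP-hard.

\subsection{Roadmap}
Section~\ref{sec:related} credits the earlier ideas that we use, and Section~\ref{sec:notations} states the model.
Section~\ref{sec:main} contains the complete proof of the main theorem (Theorem~\ref{thm:main}).
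Section~\ref{sec:further} draws two more consequences from the same market (Theorems~\ref{thm:verify} and~\ref{thm:exist}), which are proved in Appendix~\ref{app:proofs}.
Section~\ref{sec:discussion} concludes.

\section{Related Work}
\label{sec:related}
\subsection{Option Pricing and Combinatorial Markets}
Bertsimas and Popescu show that finding the best possible bounds on option prices is NP-hard when there are many assets~\cite{Bertsimas2002}.
For basket calls, d'Aspremont and El Ghaoui give tractable special cases and relaxations~\cite{dAspremont2006}.
Risk-free matching is also known to be hard for bets on Boolean formulas~\cite{Fortnow2005} and on rankings~\cite{Chen2007}.
Our choice of bids follows an idea from the latter work, where Chen et al.\ reduce from Minimum Feedback Arc Set: price each order at about its largest relevant payoff, so that the auctioneer gains essentially nothing by declining it.
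The model, the main theorem, and the use of asks with a small total all come from Wang et al.~\cite{Wang2021}.

\subsection{Piecewise Linear Encodings of Discrete Problems}
The payoff of a fixed portfolio of options is a ReLU network with one hidden layer.
Hardness of verifying such networks has been shown with gadgets that force binary inputs~\cite{Salzer2021,Nguyen2026} and with cut functions~\cite{Froese2024}.
These results concern a fixed function, whereas in clearing the exchange chooses the function.

The work closest to our construction is by Alkhouri, Atia, and Velasquez~\cite{Alkhouri2022}.
As the basis of a heuristic for Independent Set, they show that
\[
-\sum_{i\in V}\max\{x_i-\tfrac12,0\}+|V|\sum_{ij\in E}\max\{x_i+x_j-1,0\}
\]
has minimum $-\alpha(G)/2$ on $[0,1]^V$, where $\alpha(G)$ is the size of a largest independent set of $G=(V,E)$.
Their argument also passes through the inequalities $x_i+x_j\le1$.
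Up to sign and scale, Claim~\ref{claim:liability} below is a variant of their bound, with the penalty $|V|$ replaced by $1$ and the cube replaced by the orthant.
We prove it in full.
The contribution of this paper is to observe that this function, read as an order book, gives the hardness of clearing in one step.

\section{Background and Notations}
\label{sec:notations}
We use the model of~\cite{Wang2021} and write $x^+=\max\{x,0\}$.
There are $U$ assets, and their values at expiration form a \emph{state} $\vS\in\R^U_{\ge0}$.
An option with weights $\vomega\in\R^U$ and strike $K\ge0$ pays $(\vomega^\top\vS-K)^+$ if it is a call and $(K-\vomega^\top\vS)^+$ if it is a put.
It is \emph{written on} the assets that have nonzero weight.
The call is denoted $C(\vomega^\top\vS,K)$.

A market consists of $M$ buy orders and $N$ sell orders, all with rational data.
Buy order $m$ bids $b_m>0$ for an option with payoff $f_m(\vS)$.
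Sell order $n$ asks $a_n>0$ for an option with payoff $g_n(\vS)$.
The exchange picks the fractions $\vgamma\in[0,1]^M$ and $\vdelta\in[0,1]^N$ of these orders to fill, together with a bound $L\in\R$ on its net liability:
\begin{align}
\max_{\vgamma,\vdelta,L}\quad & \vb^\top\vgamma-\va^\top\vdelta-L \label{eq:profit}\\
\text{s.t.}\quad & \sum_m\gamma_m f_m(\vS)-\sum_n\delta_n g_n(\vS)\le L\qquad\forall\,\vS\in\R^U_{\ge0}. \label{eq:constraint}
\end{align}
A \emph{match} is a triple $(\vgamma,\vdelta,L)$ that satisfies~\eqref{eq:constraint}, and its \emph{profit} is the objective in~\eqref{eq:profit}.
The optimal value $\OPT$ is nonnegative, since $(\vzero,\vzero,0)$ is a match.
As in \cite[Appendix~B.2]{Wang2021}, coNP-hardness refers to the threshold version of the problem.

\begin{definition}[Optimal clearing]
Given a market and a rational number $\theta$, decide whether some match has profit at least $\theta$.
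\end{definition}

\section{Hardness of Clearing Combinatorial Options}
\label{sec:hardness}
\subsection{Matching Orders Defined by a Graph}
\label{sec:main}
A small example shows how a graph determines the risk that the exchange carries.

\begin{example}[A path and a triangle]
Suppose the exchange sells $C(S_1,1)$, $C(S_2,1)$, and $C(S_3,1)$, and hedges by buying $C(S_1+S_2,2)$ and $C(S_2+S_3,2)$.
In the state $(2,0,2)$ both hedges are worthless and it owes 2.
If it also buys $C(S_1+S_3,2)$, then this state costs it nothing, but it still owes 1 in the state $(2,0,0)$.
The amounts 2 and 1 are the independence numbers of the path and the triangle, and Claim~\ref{claim:liability} will show that no state is worse.
\qed
\end{example}

\begin{theorem}[{Wang et al.~\cite[Theorem~3]{Wang2021}}]
\label{thm:main}
Optimal clearing is coNP-hard, even for markets in which every option is written on at most two assets.
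\end{theorem}

\begin{proof}
We reduce from Independent Set, which is NP-hard~\cite{Karp1972}: given a simple graph $G=(V,E)$ and an integer $k$, decide whether $\alpha(G)\ge k$.
Deleting an isolated vertex lowers $\alpha(G)$ by exactly one, so we may assume that $E\neq\emptyset$ and that every vertex has a neighbor.
The market has one asset per vertex and the following orders:
\begin{itemize}
\item for each vertex $i$, a buy order on $C(S_i,1)$ at bid $1$;
\item for each edge $ij$, a sell order on $C(S_i+S_j,2)$ at ask $1/(2|E|)$.
\end{itemize}
Let $\theta=|V|-k+\frac12$.
We show that some match has profit at least $\theta$ if and only if $\alpha(G)<k$.

\emph{Suppose $\alpha(G)\ge k$.}
For an independent set $I$, consider the state with $S_i=2$ on $I$ and $S_i=0$ elsewhere.
The options of the vertices in $I$ pay 1, and all other options pay 0.
By~\eqref{eq:constraint}, every match therefore satisfies
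\begin{equation}
\label{eq:witness}
L\ge\sum_{i\in I}\gamma_i .
\end{equation}
Taking $|I|\ge k$, its profit is at most $\sum_{i\in V}\gamma_i-L\le\sum_{i\notin I}\gamma_i\le|V|-k<\theta$.

\emph{Suppose $\alpha(G)\le k-1$.}
Fill every order completely and set $L=k-1$.
The profit is $|V|-\frac12-(k-1)=\theta$, and the next claim shows that~\eqref{eq:constraint} holds.

\begin{claim}
\label{claim:liability}
If $G$ has no isolated vertex, then for every $\vS\in\R^V_{\ge0}$,
\[
\Psi(\vS):=\sum_{i\in V}(S_i-1)^+-\sum_{ij\in E}(S_i+S_j-2)^+\le\alpha(G).
\]
\end{claim}

To prove the claim, visit each edge $ij$ once.
If $t:=S_i+S_j-2$ is positive, lower $S_i$ and $S_j$ by a total of $t$, keeping both nonnegative.
The first sum falls by at most $t$.
The second sum falls by at least $t$, because the term of $ij$ falls by $t$ and no term rises.
Thus $\Psi$ does not decrease.

Values are never raised, so at the end $S_i+S_j\le2$ on every edge, and the second sum is zero.
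The vertices with $S_i>1$ are now pairwise nonadjacent, so there are at most $\alpha(G)$ of them.
Each has a neighbor, so it satisfies $S_i\le2$ and adds at most 1 to the first sum.
This proves the claim and the theorem.
\end{proof}

\subsection{Verifying and Detecting Matches}
\label{sec:further}
Wang et al.\ also prove that a proposed match is hard to check.
Theorem~\ref{thm:main} no longer depends on that result, but our market gives it as well.

\begin{theorem}[{Wang et al.~\cite[Theorem~2]{Wang2021}}]
\label{thm:verify}
For every fixed rational $L$, it is NP-complete to decide whether $\vgamma=\vone$, $\vdelta=\vone$ violates~\eqref{eq:constraint} in some state, even if every option is written on at most two assets.
NP-hardness holds for every fixed real $L$.
\end{theorem}

Lowering the bids from $1$ to $\frac13$ gives a conclusion that is not stated in~\cite{Wang2021}.
It also covers the version of clearing in which an algorithm reports only the fractions, without $L$ or the profit.

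\begin{theorem}
\label{thm:exist}
Consider markets in which every buy order is on a call $C(S_i,1)$ and every sell order is on a call $C(S_i+S_j,2)$.
\begin{enumerate}
\item It is coNP-hard to decide whether some match has positive profit.
\item Let $0<\rho\le1$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every such market, the fractions $(\vgamma,\vdelta)$ of a match with profit at least $\rho\cdot\OPT$.
\end{enumerate}
\end{theorem}

Both proofs are in Appendix~\ref{app:proofs}.

\section{Discussion}
\label{sec:discussion}
The proof of Theorem~\ref{thm:main} is short because it never determines an optimal solution.
It does not show that worst-case states are binary, or that an optimal match fills nearly all the orders.
It exhibits one state in one direction and one match in the other.

The hard markets are also very plain.
Buyers want standard calls on single assets, and sellers offer calls on equally weighted pairs.
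Wang et al.\ ask whether limits on expressiveness can make clearing tractable.
Unless $\mathrm{P}=\mathrm{NP}$, it is not enough to forbid puts, negative weights, custom weights, and custom strikes, even all together.
The reduction does need freedom in choosing which pairs of assets are traded.
It therefore says nothing against their suggestion of restricting that pattern, for instance to a hierarchy.

\begin{thebibliography}{13}

\bibitem{Alkhouri2022}
Ismail Alkhouri, George Atia, and Alvaro Velasquez. 2022.
A differentiable approach to combinatorial optimization using dataless neural networks.
arXiv:2203.08209.

\bibitem{Bertsimas2002}
Dimitris Bertsimas and Ioana Popescu. 2002.
On the relation between option and stock prices: A convex optimization approach.
\emph{Operations Research} 50, 2, 358--374.

\bibitem{Chen2007}
Yiling Chen, Lance Fortnow, Evdokia Nikolova, and David M. Pennock. 2007.
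Betting on permutations.
In \emph{Proceedings of the 8th ACM Conference on Electronic Commerce}. 326--335.

\bibitem{Chvatal1973}
V\'aclav Chv\'atal. 1973.
Edmonds polytopes and a hierarchy of combinatorial problems.
\emph{Discrete Mathematics} 4, 305--337.

\bibitem{dAspremont2006}
Alexandre d'Aspremont and Laurent El Ghaoui. 2006.
Static arbitrage bounds on basket option prices.
\emph{Mathematical Programming} 106, 467--489.

\bibitem{Fortnow2005}
Lance Fortnow, Joe Kilian, David M. Pennock, and Michael P. Wellman. 2005.
Betting Boolean-style: A framework for trading in securities based on logical formulas.
\emph{Decision Support Systems} 39, 1, 87--104.

\bibitem{Froese2024}
Vincent Froese, Moritz Grillo, and Martin Skutella. 2024.
Complexity of injectivity and verification of ReLU neural networks.
arXiv:2405.19805.

\bibitem{Garey1976}
Michael R. Garey, David S. Johnson, and Larry Stockmeyer. 1976.
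Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science} 1, 3, 237--267.

\bibitem{Karp1972}
Richard M. Karp. 1972.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}. Plenum, 85--103.

\bibitem{Khachiyan1979}
Leonid G. Khachiyan. 1979.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady} 20, 191--194.

\bibitem{Nguyen2026}
ThanhVu Nguyen. 2026.
Understanding the NP-completeness of ReLU neural network verification: Unified reductions and Lean 4 formalization.
arXiv:2612.42414.

\bibitem{Salzer2021}
Marco S\"alzer and Martin Lange. 2021.
Reachability is NP-complete even for the simplest neural networks.
In \emph{Proceedings of the 15th International Conference on Reachability Problems}. 149--164.

\bibitem{Wang2021}
Xintong Wang, David M. Pennock, Nikhil R. Devanur, David M. Rothschild, Biaoshuai Tao, and Michael P. Wellman. 2021.
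Designing a combinatorial financial options market.
In \emph{Proceedings of the 22nd ACM Conference on Economics and Computation}. arXiv:2109.06443.

\end{thebibliography}

\appendix
\section{Deferred Proofs from Section~\ref{sec:hardness}}
\label{app:proofs}
Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:verify}}
For hardness, take the market built from $(G,k)$ in the proof of Theorem~\ref{thm:main}.
The maximum of $\Psi$ is exactly $\alpha(G)$: Claim~\ref{claim:liability} gives the upper bound, and the state that is 2 on a largest independent set and 0 elsewhere attains it.
Let $c=k-1-\lfloor L\rfloor$.
As in~\cite{Wang2021}, we shift the liability by an option with constant payoff, namely a put with zero weights and strike $|c|$.
Add it as a sell order if $c\ge0$ and as a buy order otherwise.
With all orders filled, the largest net liability is the integer $\alpha(G)-c$.
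This exceeds $L$ exactly when $\alpha(G)-c\ge\lfloor L\rfloor+1$, that is, when $\alpha(G)\ge k$.

For membership in NP, we use the standard method of guessing which terms are active (see, e.g.,~\cite{Nguyen2026}).
Write $f_m=F_m^+$ and $g_n=G_n^+$, where $F_m$ and $G_n$ are affine.
Then $\sum_m f_m(\vS)$ is the maximum of $\sum_{m\in A}F_m(\vS)$ over all $A\subseteq\{1,\dots,M\}$.
So a violation exists if and only if, for some $A$, the linear program
\[
\max_{\vS\ge\vzero,\ \boldsymbol{y}\ge\vzero}\ \sum_{m\in A}F_m(\vS)-\sum_n y_n
\qquad\text{s.t.}\quad y_n\ge G_n(\vS)\quad\forall n
\]
has value greater than $L$, possibly $+\infty$.
The set $A$ is the certificate, and for rational $L$ it can be checked in polynomial time by linear programming~\cite{Khachiyan1979}.
\qed

\subsection{Proof of Theorem~\ref{thm:exist}}
It is NP-hard to decide whether a graph $H$ with $h\ge1$ vertices is 3-colorable~\cite{Garey1976}.
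We use the classical translation of coloring into independent sets (see, e.g.,~\cite{Chvatal1973}).
Let $G$ have a vertex $(v,c)$ for each vertex $v$ of $H$ and each color $c\in\mathbb{Z}_3$.
Join $(v,c)$ to $(v,c')$ whenever $c\ne c'$, and join $(u,c)$ to $(v,c)$ whenever $uv$ is an edge of $H$.
Then $G$ has no isolated vertex, and an independent set contains at most one pair $(v,c)$ for each $v$.
The independent sets of size $h$ are exactly the proper 3-colorings of $H$.
Build the market of Theorem~\ref{thm:main} on $G$, with every bid changed to $\frac13$.

\emph{Suppose $H$ is 3-colorable.}
A proper coloring and its two cyclic shifts partition the vertices of $G$ into three independent sets.
Inequality~\eqref{eq:witness} does not depend on prices, and averaging it over these three sets gives $L\ge\frac13\sum_i\gamma_i=\vb^\top\vgamma$.
Every match thus has profit at most $-\va^\top\vdelta$, so $\OPT=0$.

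\emph{Suppose $H$ is not 3-colorable.}
Then $\alpha(G)\le h-1$, and $(\vone,\vone,h-1)$ is a match by Claim~\ref{claim:liability}.
Its profit is $h-\frac12-(h-1)=\frac12$.
This proves part~(1).

For part~(2), consider a match with profit at least $\rho\cdot\OPT$.
If $H$ is 3-colorable, then $0\le-\va^\top\vdelta$, so $\vdelta=\vzero$.
If $H$ is not 3-colorable, then the profit is positive, and this requires $\vdelta\ne\vzero$.
Indeed, the vertex calls have unbounded payoffs, so with $\vdelta=\vzero$ constraint~\eqref{eq:constraint} forces $\vgamma=\vzero$ and $L\ge0$.
Testing whether the returned $\vdelta$ is zero therefore decides 3-colorability.
\qed

\end{document}
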